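# The Price of Output Caps in Robust Generation Dispatch with Preparatory Curtailment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preparatory curtailment in robust generation dispatch has been modeled by output caps, although a renewable generator could follow any curve relating delivered to available power. This paper asks how much the restriction to caps can cost. The two uncertainty budgets turn out to have opposite effects. With temporal budgets alone, every concave curtailment rule can be replaced by caps that spill at most $K$ times as much in every scenario and multiply the worst-case re-dispatch cost by at most $K/(K-1)$. This tradeoff is sharp and holds for any network, horizon and number of generators. The worst-case loss from caps is then exactly a factor 2 when expected spill is charged. Under the usual quadratic charge it is at most $2.619$ against arbitrary rules, and it equals $2.177\ldots$ for one generator and in the limit of large budgets. An active spatial budget makes the loss unbounded, even on one bus. As a by-product, under temporal budgets a single decision-independent problem approximates the decision-dependent dispatch problem within a constant factor.

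## Nomenclature

| Symbol | Meaning |
|---|---|
| RG, C&CG | Renewable generator; column-and-constraint generation |
| DDU, DIU | Decision-dependent and decision-independent uncertainty |
| $n,\ T$ | Numbers of RGs and periods |
| $e=(j,t)$ | Cell formed by RG $j$ and period $t$ |
| $\Gamma_S,\ \Gamma_T$ | Spatial and temporal uncertainty budgets |
| $h_e$ | Half-width of the forecast interval |
| $\gamma_j,\ \hat\gamma_j$ | Preparatory and real-time curtailment cost coefficients |
| $x,\ c,\ f$ | Pre-dispatch decision, caps, curtailment rule |
| $[T],\ a^+$ | $\{1,\dots,T\}$ and $\max\{a,0\}$ |

## I. Introduction

Power systems with a large share of wind and solar generation must sometimes spill part of it. Scheduling this in advance reduces the need for emergency action. Chen and Wei [1] built such a schedule into two-stage robust dispatch. Their operator gives each RG an output cap in each period, and forecast errors obey a spatial and a temporal budget. The caps reshape the set of delivered outputs, so the problem has DDU.

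A cap is only one way to curtail using local information. Consider two RGs on one bus. Each may exceed its forecast by 100 MW, the spatial budget limits the total surplus to 100 MW, and the system can absorb 90 MW. Equal caps must be set 45 MW above the forecast, so an RG may spill 55 MW. If each RG instead delivers 90% of its surplus, the system is just as secure and no RG spills more than 10 MW. How large can this loss be, and what causes it?

Earlier work optimizes within particular families of rules (Table I). Wang et al. [2] curtail a fixed fraction of output under the same two budgets and solve the problem by C&CG [3]. Roald et al. [4] compare caps with constant output reductions numerically under chance constraints. The classical argument for caps is Arrow's theorem that a deductible is optimal for a single risk [5]. It does not cover several risks tied together by budgets.

On the computational side, robust problems with DDU have exact reformulations and algorithms [1], [6], [7], and the continuous two-stage problem is $\Sigma_2^p$-hard in general [8]. We know of no earlier bound on the loss from caps, and no constant-factor reduction of the capped problem to one DIU problem.

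**Table I. Related work on scheduled curtailment**

| Reference | Rule | Uncertainty | Comparison of rules |
|---|---|---|---|
| [1] | Cap | Two budgets | None |
| [2] | Fixed fraction | Two budgets | None |
| [4] | Cap or constant reduction | Gaussian | Numerical |
| This paper | General local rule | Two budgets | Worst-case ratios |

This paper makes two contributions.

1) **Conversion of rules into caps.** An explicit formula turns any concave rule into caps without changing generation or reserves (Theorem 1). Its guarantee does not depend on the network or the horizon. The proof reproduces each capped scenario, on average, in a random subset of the periods.

2) **The price of caps.** With temporal budgets alone, the loss is bounded by an absolute constant, which we determine exactly in three settings (Theorem 2). With a spatial budget, optimal caps have the same worst-case ratio as no preparatory curtailment at all. Against rules that must withstand a larger spatial budget, we determine the ratio up to an additive constant (Theorem 3).

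Section II gives the model, Section III the conversion and the algorithm, and Section IV the price of caps. Section V concludes. The theorems are proved in the Appendix.

## II. Mathematical Formulation

### A. Uncertainty set and curtailment rules

The available output in cell $e$ is its forecast plus $h_eu_e$. Here $u\in\mathcal U_{\Gamma_S}$, where

$$
\mathcal U_\Gamma=\Big\{u\in[-1,1]^{n\times T}:\ \sum_j|u_{jt}|\le\Gamma\ \ \forall t,\quad \sum_t|u_{jt}|\le\Gamma_T\ \ \forall j\Big\}.
$$

Budgets are positive integers and $\Gamma_S\le n$. The spatial budget is *inactive* if $\Gamma_S=n$.

A *rule* $f$ consists of nondecreasing functions $f_e:[-1,1]\to[-1,1]$ with

$$
f_e(a)\le a,\qquad f_e(0)=\min\{0,f_e(1)\}. \tag{1}
$$

The delivered deviation is $f(u)=(f_e(u_e))_e$, and the *spill* is $\sigma_e(a)=a-f_e(a)$. The second condition says that an RG delivers its forecast when the forecast comes true, unless the rule's ceiling is lower. It matches the scheduling of forecast output in [1]. It excludes the deliberate derating at the forecast used in [2], [4].

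A rule is *concave* if every $f_e$ is continuous and concave. Each $c\in[-1,1]^{n\times T}$ defines two concave rules:

- the *cap* $f_e(a)=\min\{a,c_e\}$, which we also denote by $c$;
- the *chord rule* $\ell^c$, which agrees with the cap at $a=-1,0,1$ and is linear in between.

The image of $\mathcal U_{\Gamma_S}$ under a cap is the DDU set of [1].

### B. Robust generation dispatch model

A pre-dispatch decision $x$ costs $C(x)\ge0$. Let $Q_t(x,y_t)$ be the re-dispatch cost in period $t$ for delivered deviations $y_t\in[-1,1]^n$, with value $+\infty$ if re-dispatch is infeasible. Put

$$
V_\Gamma(x,f)=\sup_{u\in\mathcal U_\Gamma}\ \sum_tQ_t\big(x,f(u)_t\big).
$$

We make one assumption.

**A1:** Each $Q_t(x,\cdot)$ is convex and nonnegative.

We call the instances of [1] *network instances*. There, $x$ consists of thermal outputs and reserves, and ramping is enforced in the first stage, so re-dispatch separates over periods. The value $Q_t$ is the least regulation cost plus $\sum_j\hat\gamma_j\hat\xi_{jt}^2$, subject to reserve limits, power balance and linear flow limits. The real-time curtailment $\hat\xi_{jt}\ge0$ is subtracted from the delivered output. Thus A1 holds.

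### C. Curtailment charges and the price of caps

We consider two charges:

$$
G_1(f)=\sum_{e=(j,t)}\gamma_jh_e\,\mathbb E\,\sigma_e(\tilde u_e),\qquad
G_2(f)=\sum_{e=(j,t)}\gamma_jh_e^2\sup_a\sigma_e(a)^2 .
$$

The first prices expected spill under any given distribution of $\tilde u\in\mathcal U_{\Gamma_S}$. The second equals $\sum_e\gamma_jh_e^2(1-c_e)^2$ on caps, which is the charge in [1].

Let $\mathrm{CAP}_d(\Gamma)$ be the infimum of $C(x)+G_d(f)+V_\Gamma(x,f)$ over $x$ and all caps. Define $\mathrm{RULE}_d(\Gamma)$ in the same way, over concave rules for $d=1$ and over all rules for $d=2$. The problem of [1] is $\mathrm{CAP}_2(\Gamma_S)$.

The *price of caps* in a class of instances is the supremum of $\mathrm{CAP}_d(\Gamma_S)/\mathrm{RULE}_d(\Gamma_S)$, taken over instances with a finite positive denominator. Unless stated otherwise, all instances satisfying A1 are allowed.

## III. Solution Algorithm

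### A. Equivalent transformation

Under $G_2$, the best rule has a simple form. The argument is the standard one for separable decision rules; see [9, Ch. 14] and, for related breakpoint results, [10].

**Proposition 1.** *Let $f$ be a rule and $c_e=f_e(1)$. Then $G_2(\ell^c)\le G_2(f)$ and $V_\Gamma(x,\ell^c)\le V_\Gamma(x,f)$. Moreover,*

$$
\mathrm{RULE}_2(\Gamma)=\inf_{x,c}\Big\{C(x)+G_2(c)+\max_{z\in\mathcal U_\Gamma\cap\mathbb Z^{n\times T}}\sum_tQ_t\big(x,\min\{z_t,c_t\}\big)\Big\}. \tag{2}
$$

*Proof.* Up to signs, the intersection of $\mathcal U_\Gamma$ with an orthant is a bipartite $b$-matching polytope, so its vertices are integral. The map $\ell^c$ is affine on this intersection. By convexity, $V_\Gamma(x,\ell^c)$ is attained at an integer point. By (1), the rules $f$, $\ell^c$ and $c$ agree at such points. Finally, the peak spill of $\ell^c_e$ is $1-c_e$, which is the spill of $f_e$ at $a=1$. ∎

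Problem (2) has a finite DIU set, so ordinary C&CG solves it in finitely many iterations. It is the model of [1] restricted to integer scenarios. Hence the price of caps under $G_2$ is also the gap between the continuous and discrete versions of that model.

### B. Converting a rule into caps

We allow the rule to be designed for a larger spatial budget $\Gamma'$. Define

$$
K_0=\frac{1-\Gamma_S/n}{1-\Gamma_S/\Gamma'}\quad\text{if }\Gamma_S<\Gamma'\le n,\qquad K_0=1\quad\text{if }\Gamma_S=\Gamma'=n. \tag{3}
$$

**Theorem 1.** *Let $f$ be a concave rule and $K>K_0$. Set*

$$
c_e=\begin{cases}f_e(1),&f_e(1)\le0,\\[2pt] \max_{0\le a\le1}\{a-K\sigma_e(a)\},&f_e(1)>0.\end{cases} \tag{4}
$$

*Then, for all $e$, $a$ and $x$,*

$$
(a-c_e)^+\le K\sigma_e(a),\qquad V_{\Gamma_S}(x,c)\le\frac{K}{K-K_0}\,V_{\Gamma'}(x,f). \tag{5}
$$

The proof is in Appendix A. Since $x$ is unchanged, the caps inherit robust feasibility without any additional reserve or line capacity.

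**Remark (sharpness).** For $K_0=1$, the factor $K/(K-1)$ is optimal for every $K$ and $\Gamma_T$. Take one RG, $Q_t(y)=y^+$, and $f=\ell^{1-s}$ with $s<1/K$. Caps that satisfy the spill bound have $c_t\ge1-Ks>0$. For large $T$, their worst-case cost is $\Gamma_T$, against $(1-s)\Gamma_T$ for $f$. Now let $s\uparrow1/K$.

**Corollary 1.** *With $K_*=(K_0+\sqrt{K_0^2+4})/2$,*

$$
\mathrm{CAP}_1(\Gamma_S)\le(K_0+1)\,\mathrm{RULE}_1(\Gamma'),\qquad
\mathrm{CAP}_2(\Gamma_S)\le K_*^2\,\mathrm{RULE}_2(\Gamma').
$$

*Moreover, $K_*^2<K_0^2+2$.*

*Proof.* By Proposition 1, concave rules suffice for both charges. By (5), $G_d(c)\le K^dG_d(f)$. The equation $K^d=K/(K-K_0)$ has the solution $K_0+1$ for $d=1$ and $K_*$ for $d=2$. Squaring $K_*-1/K_*=K_0$ gives the last claim. ∎

### C. Approximation algorithm

Let $\varphi=(1+\sqrt5)/2$. Applying (4) to the optimal chord rule gives the following method for network instances with $\Gamma_S=n$.

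**Algorithm 1: Solve and tighten**

1. Solve the DIU problem (2) by C&CG, obtaining $(x,c)$.
2. In every cell with $c_e>0$, replace $c_e$ by $\big(1-\varphi(1-c_e)\big)^+$.
3. Output $x$ and the new caps.

The output is robust feasible for the DDU problem. Its cost is at most $\varphi^2$ times the value of (2), which is itself a lower bound on the DDU optimum. Only the curtailment and re-dispatch costs incur this factor.

Unlike the exact methods [1], [7], Algorithm 1 needs no active-set or optimality conditions in its master problem. If the caps are restricted to $c\ge0$, each $\min\{z,c\}$ in (2) is affine in $c$, and the master problem is a convex quadratic program. We make no claim of polynomial running time for Step 1.

## IV. The Price of Caps

### A. Temporal budgets only

Define

$$
I(b)=\int_0^b\frac{s^2\,ds}{(1-s)^2(1-s^2)},\qquad
\rho=\max_{0<b<1}\frac{(1-b)^{-1}+I(b)}{1+I(b)}\approx2.177. \tag{6}
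$$

**Theorem 2.** *Suppose that the spatial budget is inactive.*

*(a) Under $G_1$, the price of caps is exactly $2$.*

*(b) Under $G_2$, for each $\Gamma_T$, the price is at least $\rho$ and at most*

$$
\min\Big\{\varphi^2,\ \ \rho\,\big(1-(2\Gamma_T)^{-1/3}\big)^{-2}\Big\}.
$$

*In particular, it tends to $\rho$ as $\Gamma_T\to\infty$. For one RG, it equals $\rho$ for every $\Gamma_T$. The lower bound holds for network instances with a single bus.*

The proofs are in Appendices B and C. The lower bound in (a) uses piecewise linear costs $Q_t$, which we do not claim to arise from a physical network.

### B. Active spatial budget

**Theorem 3.** *Fix $1\le\Gamma_S<n$.*

*(a) Let $\kappa>0$. Among network instances with $\hat\gamma_j\le\kappa\gamma_j$ for all $j$, the price of caps under $G_2$ is exactly $1+\kappa$. The upper bound holds even with no preparatory curtailment. The lower bound holds with one bus and one period.*

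*(b) Let $\Gamma_S<\Gamma'\le n$ and $d\in\{1,2\}$. Over instances satisfying A1,*

$$
K_0^d\ \le\ \sup\frac{\mathrm{CAP}_d(\Gamma_S)}{\mathrm{RULE}_d(\Gamma')}\ \le\ K_0^d+d .
$$

*For $\Gamma'=\Gamma_S$, the supremum is infinite.*

The proof is in Appendix D.

**Remark.** The set $\mathcal U_\Gamma$ treats space and time alike, but the cost does not. A cap frees uncertainty budget, which the worst-case scenario spends elsewhere. Temporal budget moves to other periods, whose costs only add. Spatial budget moves to RGs that compete for the same reserve in the same period, and it can cancel the effect of the cap.

## V. Conclusion

This paper compared output caps with general local curtailment rules in robust dispatch. The main findings are:

1) Under temporal budgets, caps lose at most a constant factor on every network. The optimal tradeoff between spill and re-dispatch cost is $(K,\,K/(K-1))$.

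2) In that setting, one DIU problem and a closed-form adjustment approximate the DDU problem within a factor $\varphi^2$.

3) Under a spatial budget, caps can lose almost the entire benefit of preparatory curtailment. Under the quadratic charge, the chord rule recovers it.

Two questions remain open. One is the exact price under $G_2$ for $\Gamma_S=n>1$ and fixed $\Gamma_T$, which lies in $[\rho,\varphi^2]$. The other is whether network instances attain the lower bounds in Theorems 2(a) and 3(b).

## Appendix

### A. Proof of Theorem 1

Let $0<q<1$ and $p=1-q$. Let $S\subseteq[T]$ contain each period independently with probability $q$. For a vector $m$, write $m(A)=\sum_{t\in A}m_t$.

The first lemma is a form of Border's theorem [11], with the network-flow proof of [12]. Sampling first and then resolving competition for a resource is also the idea behind contention resolution [13].

**Lemma A1.** *Suppose that $m,v\in\mathbb R_+^T$ satisfy*

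$$
q\,v(A)\le\mathbb E\min\{\Gamma_T,m(A\cap S)\}\qquad\forall A\subseteq[T]. \tag{A.1}
$$

*Then there are $z_t(S)\in[0,m_t]$, zero for $t\notin S$, with $\sum_tz_t(S)\le\Gamma_T$ and $\mathbb E[z_t(S)\mid t\in S]=v_t$.*

*Proof.* Build a network with one node for each period and one for each outcome $S$. Its arcs are:

- from the source to $t$, with capacity $qv_t$;
- from $t$ to each $S\ni t$, with capacity $\Pr(S)m_t$;
- from $S$ to the sink, with capacity $\Pr(S)\Gamma_T$.

The cheapest cut with exactly the periods $A$ on its source side has capacity $qv([T]\setminus A)+\mathbb E\min\{\Gamma_T,m(A\cap S)\}$. By (A.1), this is at least $qv([T])$. A maximum flow therefore saturates all source arcs. Let $z_t(S)$ be the flow from $t$ to $S$ divided by $\Pr(S)$. ∎

The next lemma shows that a weighted harmonic mean always satisfies (A.1).

**Lemma A2.** *Let $0\le w_t\le m_t\le1$ and $\sum_tw_t\le\Gamma_T$. Then (A.1) holds for*

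$$
v_t=\frac{w_tm_t}{qm_t+pw_t},\qquad\text{with }v_t=0\text{ if }m_t=0.
$$

*Proof.* Discard indices with $m_t=0$. Write $\Gamma=\Gamma_T$, $M=m(A)$ and $X=m(A\cap S)$. If $M\le\Gamma$, the right side of (A.1) is $qM$, and $v\le m$ suffices.

Let $M>\Gamma$. The function $g(r)=r/(q+pr)$ is increasing and concave, and $v_t=m_tg(w_t/m_t)$. Hence

$$
v(A)\le Mg(\Gamma/M)=\frac{M\Gamma}{qM+p\Gamma}. \tag{A.2}
$$

Fix $t\in A$ and condition on $t\in S$. Then $m_t\le X\le M$. Since $m_t\le\Gamma$, convexity gives

$$
\max\{\Gamma,X\}\le\Gamma+(M-\Gamma)\frac{X-m_t}{M-m_t}.
$$

The right side has conditional mean $qM+p\Gamma$. Using $\min\{\Gamma,X\}=\Gamma X/\max\{\Gamma,X\}$ and Jensen's inequality,

$$
\mathbb E\min\{\Gamma,X\}=\Gamma\sum_{t\in A}qm_t\,\mathbb E\Big[\frac1{\max\{\Gamma,X\}}\,\Big|\,t\in S\Big]\ge\frac{qM\Gamma}{qM+p\Gamma}.
$$

Together with (A.2), this proves (A.1). ∎

**Proof of Theorem 1.** If $f_e(1)\le0$, then $f_e(a)\le\min\{a,c_e\}$. Otherwise, $0\le c_e\le1$ and $a-c_e\le K\sigma_e(a)$ for $a\ge0$. Both cases give the spill bound. In both, $f_e(0)=\min\{0,c_e\}$.

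Fix $u\in\mathcal U_{\Gamma_S}$ and let $y=\min\{u,c\}$. Put $\theta=1/K_0$ and $p=K_0/K$. We construct scenarios $u'(S)\in\mathcal U_{\Gamma'}$ such that

$$
\mathbb E\big[f(u'(S))_t\,\big|\,t\in S\big]=y_t\qquad\forall t. \tag{A.3}
$$

*Cells with $y_e\le0$.* There is $\zeta_e\in[-|u_e|,0]$ with $f_e(\zeta_e)=y_e$. Indeed, if $y_e=f_e(0)$, take $\zeta_e=0$. Otherwise $f_e(u_e)\le u_e=y_e<f_e(0)$, and continuity applies. Set $w_e=m_e=v_e=|u_e|$.

*Cells with $y_e>0$.* Let $a_e$ attain the maximum in (4), so that $y_e\le c_e\le a_e\le1$. Set $w_e=y_e$ and

$$
\frac1{m_e}=\frac{1-\theta}{y_e}+\frac\theta{a_e},\qquad
\frac1{v_e}=\frac q{y_e}+\frac p{m_e}=\frac{1-1/K}{y_e}+\frac1{Ka_e}.
$$

Then $w_e\le m_e\le a_e$. The inequality $a_e-K\sigma_e(a_e)\ge y_e$ rearranges to $f_e(a_e)/a_e\ge y_e/v_e$. By concavity and $f_e(0)=0$, we have $f_e(z)\ge zy_e/v_e$ on $[0,m_e]$. So for each such $z$ there is $\zeta_e(z)\in[0,z]$ with

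$$
f_e(\zeta_e(z))=zy_e/v_e.
$$

*The scenarios.* Since $w_e\le|u_e|$, Lemmas A2 and A1 apply to each RG. Use the same $S$ for all RGs, obtaining $z_e(S)$. For $t\notin S$, set $u'_e=0$. For $t\in S$, set $u'_e=\zeta_e$ in cells of the first kind and $u'_e=\zeta_e(z_e(S))$ in cells of the second kind. Then (A.3) holds.

In cells of the first kind, $v_e=m_e$ forces $z_e(S)=|u_e|$ whenever $t\in S$. Thus $|u'_e|\le z_e(S)\le m_e$ in every cell, and the temporal budgets hold.

If $\theta=1$, then $\Gamma'=n$ and the spatial budget holds trivially. Otherwise, $m_e\le\omega(|u_e|)$ for the increasing concave function $\omega(r)=r/(1-\theta+\theta r)$. By (3),

$$
\sum_j|u'_{jt}|\le n\,\omega(\Gamma_S/n)=\frac{\Gamma_S}{1-\theta(1-\Gamma_S/n)}=\Gamma'.
$$

*The cost.* Nonnegativity, convexity and (A.3) give

$$
V_{\Gamma'}(x,f)\ge\mathbb E\sum_{t\in S}Q_t\big(x,f(u'(S))_t\big)\ge q\sum_tQ_t(x,y_t). \tag{A.4}
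$$

Take the supremum over $u$ and use $1/q=K/(K-K_0)$. ∎

### B. Proof of Theorem 2(a)

The upper bound is Corollary 1. For the lower bound, we build one instance in which caps face the tradeoff $(K,K/(K-1))$ at every relevant $K$.

*The instance.* Let $M$ be a large integer. Put $T=25M^2$, $s=1/(5M)$, $\epsilon=s/M$, $\Gamma_T=1$, $h_e=1$ and $C=0$. A *mode* is a set $A\subseteq[T]$ with $4M/3\le|A|\le5M$.

There are $T$ main RGs, indexed by $[T]$. We call their cells $(t,t)$ *diagonal*. There is also one *switch* RG for each unordered pair $\{(A,t),(A',t')\}$, where $A\ne A'$ are modes, $t\in A$, $t'\in A'$ and $t\ne t'$. Let $J(A,t)$ be the set of switches involving $(A,t)$.

For $t\in A$ and $N=|A|$, define

$$
\lambda_{A,t}(y_t)=\frac{y_{tt}+(1-s)\sum_{j\in A\setminus\{t\}}y_{jt}-1+(N-M)\epsilon}{\epsilon(N-M)^2}.
$$

Let $\Lambda>0$ bound all these functions from above on the cube, and set

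$$
Q_t(y_t)=\max_{A\ni t}\Big(\lambda_{A,t}(y_t)-2\Lambda\sum_{j\in J(A,t)}(1-y_{jt})\Big)^+ .
$$

Let $\bar u_e=\epsilon$ in the off-diagonal cells of main RGs, and $\bar u_e=1$ elsewhere. The random vector $\tilde u$ equals $\bar u_e$ in one random cell $e$ and is zero in all others. Choose the probabilities and a common price $\gamma$ so that $\gamma\Pr(e)$ is $1/(Ts)$ for diagonal cells and $\Omega$ for all other cells.

*A rule of cost at most 2.* Use $\ell^{1-s}$ in diagonal cells and the cap $\bar u_e$ elsewhere. Its charge is 1.

Fix a scenario, let $B$ be the set of periods with $Q_t>0$, and put $k=|B|$. Suppose that $k\ge1$, and choose a maximizing mode for each $t\in B$. A positive term for $(A,t)$ requires $u_{jt}>1/2$ for all $j\in J(A,t)$. Since $\Gamma_T=1$, the switches force all chosen modes to be the same set $A\supseteq B$.

Sum the numerators of $\lambda_{A,t}$ over $t\in B$. Each RG in $B$ contributes at most $1-s$, by its budget. Each RG in $A\setminus B$ contributes at most $k\epsilon$. As $s=M\epsilon$, the sum is at most

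$$
k(1-s)+(N-k)k\epsilon-k+k(N-M)\epsilon=\epsilon k\big(2(N-M)-k\big)\le\epsilon(N-M)^2.
$$

Hence the re-dispatch cost is at most 1.

*Caps cost almost 4.* Let $\Omega\to\infty$. By compactness and continuity, it suffices to consider caps with $c_e\ge\bar u_e$ in all nondiagonal cells. Their charge is at least

$$
\bar K=\frac1{Ts}\sum_t(1-c_{tt}).
$$

We may assume that $\bar K<4$. Put $r=\max\{\bar K,4/3\}$ and $N=\lceil Mr\rceil+1\le5M$. By Markov's inequality, the fraction of periods with $1-c_{tt}>N\epsilon$ is at most $\bar KM/N\le1-1/N$. At least $T/N\ge N$ periods remain. Choose $N$ of them as a mode $A$.

For each $t\in A$, set

- $u_{tt}=1-N\epsilon$;
- $u_{jt}=\epsilon$ for $j\in A\setminus\{t\}$;
- $u_{jt}=1$ for $j\in J(A,t)$.

Set all other entries to zero. This scenario respects the budgets and is not curtailed. Since $sN\le1$, each numerator of $\lambda_{A,t}$ is at least $\epsilon(N-M-2)$. The total cost is therefore at least

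$$
\bar K+\frac{N(N-M-2)}{(N-M)^2}\ge\bar K+\frac r{r-1}-O(1/M)\ge4-O(1/M).
$$

The last step uses $r/(r-1)=4$ if $r=4/3$, and $r+r/(r-1)\ge4$ otherwise. Let $M\to\infty$. ∎

### C. Proof of Theorem 2(b)

The bound $\varphi^2$ is Corollary 1. The other upper bounds use a random threshold, as in prize-collecting problems [14, Sec. 5.7].

**Step 1: the threshold.** The ratio in (6) exceeds 1 and tends to 1 at both endpoints. Let $b$ be a maximizer. Its first-order condition is $(\rho-1)b^2=1-b^2$, that is, $\rho b^2=1$. Hence

$$
F(s)=\frac{(\rho-1)s^2}{1-s^2},\qquad0\le s\le b,
$$

is the distribution function of a random variable $P$.

Let $\tau_p(s)=s$ for $0\le s\le p$, and $\tau_p(s)=1$ for $s>p$. Then

$$
\mathbb E\frac1{1-P}=\frac1{1-b}-(\rho-1)I(b)=\rho,\qquad \mathbb E\,\tau_P(s)^2\le\rho s^2. \tag{C.1}
$$

The first identity follows from integration by parts and (6). The second expectation equals $s^2+(1-s^2)F(s)=\rho s^2$ for $s\le b$, and it equals 1 for $s>b$.

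**Step 2: the caps.** By Proposition 1, we may start from a chord rule $\ell=\ell^c$. Fix $\delta\in[0,1)$ and $p\in(0,1)$, and let $q=1-p$. Set $c^p_e=c_e$ if $c_e\le0$. Otherwise set

$$
c_e^p=1-\tau_p(s_e),\qquad s_e=\frac{1-c_e}{1-\delta}.
$$

Define the increasing concave function

$$
\psi(r)=(1-\delta)\min\{1,r/q\}+\delta r,\qquad 0\le r\le 1.
$$

Fix $u\in\mathcal U_n$ and let $y=\min\{u,c^p\}$. We claim that

$$
y_e=\ell_e(\varepsilon_ev_e)\quad\text{for some }\varepsilon_e\in\{-1,1\}\text{ and }0\le v_e\le\psi(|u_e|). \tag{C.2}
$$

For $y_e\le0$, the continuity argument in Appendix A gives $v_e\le|u_e|\le\psi(|u_e|)$. For $y_e>0$, we have $y_e\le c_e^p=1-s_e$ and $1-s_e\ge q$. Concavity gives

$$
\frac{\psi(y_e)}{y_e}\ge\frac{1-\delta s_e}{1-s_e}\ge\frac1{1-(1-\delta)s_e}=\frac1{c_e}.
$$

So $v_e=y_e/c_e$ satisfies (C.2).

**Step 3: one RG.** Take $\delta=0$. Then $qv_t\le|u_t|$, so $qv$ is the mean of a random binary vector $z$ with at most $\Gamma_T$ ones. Suppressing $x$, A1 gives

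$$
qQ_t(y_t)\le(1-qv_t)Q_t(\ell_t(0))+qv_tQ_t(\ell_t(\varepsilon_t))=\mathbb E\,Q_t(\ell_t(\varepsilon_tz_t)).
$$

Summing over $t$ yields

$$
V_n(x,c^p)\le V_n(x,\ell)/(1-p). \tag{C.3}
$$

Take $p=P$. By (C.1), the expected total cost of the caps is at most $\rho$ times that of $\ell$.

**Step 4: any number of RGs.** Write $\Gamma=\Gamma_T$. Take $\delta=(2\Gamma)^{-1/3}$ and $p\ge\delta$. We verify (A.1) for each RG, with $m_t=1$ and $v$ from (C.2).

The case $k:=|A|\le\Gamma$ follows from $v\le1$. For $k>\Gamma$, put $\alpha=p\Gamma$ and $\beta=q(k-\Gamma)$. Concavity gives

$$
qv(A)\le qk\,\psi(\Gamma/k)=q\Gamma+(1-\delta)\min\{\alpha,\beta\}.
$$

Split $A$ into sets of sizes $\Gamma$ and $k-\Gamma$. This shows that the right side of (A.1) is $q\Gamma+\mathbb E\min\{Y,Y'\}$, where $Y\sim\mathrm{Bin}(\Gamma,p)$ and $Y'\sim\mathrm{Bin}(k-\Gamma,q)$ are independent.

Let $\Pi_\beta$ be an independent Poisson variable with mean $\beta$. It dominates $Y'$ in convex order, so

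$$
\mathbb E\min\{Y,Y'\}\ge\chi(\beta):=\mathbb E\min\{Y,\Pi_\beta\}.
$$

Since $\chi'(\beta)=\Pr(\Pi_\beta<Y)$, the function $\chi$ is nondecreasing and concave, with $\chi(0)=0$. Also, $2\alpha\ge2\delta\Gamma=\delta^{-2}$, so

$$
\chi(\alpha)=\alpha-\tfrac12\mathbb E|Y-\Pi_\alpha|\ge\alpha-\tfrac12\sqrt{2\alpha}\ge(1-\delta)\alpha.
$$

Thus $\chi(\beta)\ge(1-\delta)\min\{\alpha,\beta\}$, which proves (A.1).

Apply Lemma A1 and set $u'_e=\varepsilon_ez_e(S)$. Since $\ell_e$ is affine on each side of zero, (A.3) holds. Then (A.4) gives (C.3).

Finally, take $p=\max\{P,\delta\}$. We have $\tau_p\le\tau_P$ and $1-p\ge(1-P)(1-\delta)$. By (C.1), the expected total cost grows by a factor of at most $\rho/(1-\delta)^2$.

**Step 5: the lower bound.** Take one RG, $\gamma=1$, $C=0$, and a partition $0=s_0<\dots<s_k=b$. Put

$$
L_{-1}=0,\qquad L_i=\frac1{1-s_i},\qquad \nu_i=\frac{L_i-L_{i-1}}{1-s_i^2},\qquad I_k=\sum_{i=0}^k\nu_is_i^2 .
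$$

Class $i$ has $N>\Gamma_T$ periods, each with $h_t^2=\nu_i/N$. In these periods, let $Q_t(y)=L_iy^+/\Gamma_T$ for $y\le1-s_i$, and $Q_t(y)=\infty$ otherwise. The chord rule with $c_t=1-s_i$ costs $1+I_k$.

Feasible caps satisfy $c_t\le1-s_i$ in class $i$. Let $i^*$ be the largest class in which $\sum_tc_t^+\ge\Gamma_T$, or $-1$ if there is none. The worst-case re-dispatch cost is at least $L_{i^*}$. By Jensen's inequality, each class $i>i^*$ has charge at least $\nu_i(1-\Gamma_T/N)^2$. The total cost is therefore at least

$$
L_{i^*}+I_k+\sum_{i>i^*}\nu_i(1-s_i^2)-O(1/N)=\frac1{1-b}+I_k-O(1/N).
$$

Let $N\to\infty$ and then refine the partition. Since $I_k\to I(b)$, the price is at least $\rho$.

To realize these costs on one bus, commit a separate thermal unit in each period. Give it ample ramping and upward reserve, downward reserve limit $h_t(1-s_i)$, downward regulation price $L_i/(h_t\Gamma_T)$, and no other costs. As $\hat\gamma\to\infty$, the re-dispatch costs increase to the functions $Q_t$ above. The cap objectives form an increasing family of continuous functions on a compact cube, so their minima converge to the minimum of the limit. The chord rule costs at most $1+I_k$ throughout. ∎

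### D. Proof of Theorem 3

**Assertion (a), upper bound.** Fix $(x,f)$ and use no preparatory curtailment. In scenario $u$, take the optimal re-dispatch for $f(u)$ and add $\Delta_e=h_e\sigma_e(u_e)$ to its real-time curtailment. All net injections are unchanged, and

$$
\hat\gamma_j(\hat\xi_e+\Delta_e)^2\le(1+\kappa)\hat\gamma_j\hat\xi_e^2+(1+1/\kappa)\hat\gamma_j\Delta_e^2\le(1+\kappa)\big(\hat\gamma_j\hat\xi_e^2+\gamma_j\Delta_e^2\big).
$$

Summing over cells gives the factor $1+\kappa$.

**Assertion (a), lower bound.** Write $\Gamma=\Gamma_S$ and take $0<\eta<\delta<1/2$. Use one bus, one period, and a costless thermal unit with ample upward reserve and downward reserve limit $\Gamma(1-\eta)$.

The first $\Gamma$ RGs have $h_j=\gamma_j=1$. The others have $h_j=1-\delta$ and $\gamma_j=1/\delta$. Set $\hat\gamma_j=\kappa\gamma_j$. Curtailing a total of $X$ in real time then costs $\kappa X^2/H$, where $H=\Gamma+(n-\Gamma)\delta$.

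Apply $\ell^{1-s}$ to the first $\Gamma$ RGs, with $s=\kappa\eta/(1+\kappa)$, and leave the others uncurtailed. The largest surplus is $\Gamma(1-s)$. Hence

$$
\mathrm{RULE}_2(\Gamma)\le\Gamma s^2+\kappa\Gamma(\eta-s)^2=\frac{\kappa\Gamma\eta^2}{1+\kappa}.
$$

Now consider caps. If some $c_j<\Gamma/(\Gamma+1)$, the charge exceeds a positive constant independent of $\eta$. Otherwise, $Z=\sum_{j\le\Gamma}(1-c_j)\le c_{\Gamma+1}$. The scenario $(c_1,\dots,c_\Gamma,Z,0,\dots,0)$ lies in $\mathcal U_\Gamma$ and delivers the surplus $\Gamma-\delta Z$. By the Cauchy–Schwarz inequality, the cost is at least

$$
\frac{Z^2}\Gamma+\frac\kappa H\big((\Gamma\eta-\delta Z)^+\big)^2\ge\frac{\Gamma^2\eta^2}{\Gamma\delta^2+H/\kappa}.
$$

Let $\eta\to0$ and then $\delta\to0$. The ratio of the two bounds tends to $1+\kappa$.

**Assertion (b).** The upper bound is Corollary 1. For the lower bound, take $T=1$, $h_j=\gamma_j=1$, $C=0$ and $0<R<\Gamma_S$. Let $Q(y)=0$ if $\sum_jy_j^+\le R$, and $Q(y)=\infty$ otherwise. For $d=1$, let $\tilde u$ be a uniformly random coordinate vector.

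Feasible caps satisfy $\min\{\Gamma_S,\sum_jc_j^+\}\le R$, so the mean of $1-c_j$ is at least $1-R/n$. The chord rule with $c_j=R/\Gamma'$ is feasible on $\mathcal U_{\Gamma'}$. The cost ratio is therefore at least

$$
\left(\frac{1-R/n}{1-R/\Gamma'}\right)^d.
$$

As $R\uparrow\Gamma_S$, this tends to $K_0^d$ if $\Gamma'>\Gamma_S$, and to infinity if $\Gamma'=\Gamma_S$. ∎
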